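\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\hG}{\widehat{\mathbf{G}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Xmaj}{\mathcal{X}_{\mathrm{maj}}}
\newcommand{\Xmin}{\mathcal{X}_{\mathrm{min}}}
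\newcommand{\TI}{T_{\mathrm{I}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Acc}{Acc}

\title{A Short Proof That SGD Prioritizes a Shortcut\\in the XOR Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network may fit its training distribution through a simple spurious feature and ignore the feature that determines the label. LaBonte and Muthukumar proved that this happens when a two-layer ReLU network is trained by online minibatch SGD on Boolean XOR data with a linear spurious correlation. We give a short, self-contained proof of their theorem. In the first phase of training, one $\ell_\infty$ estimate shows that every neuron follows a linear recursion. In the second, a reflection symmetry of the data shows that the non-spurious weights dissipate their mean squared norm. This norm starts small, so these weights can hardly move, and no analysis of the margins is needed. The proof covers the full parameter range of the original theorem and holds for any constant multiple of $\log(d)/\eta$ iterations with batch size $d\cdot\mathrm{polylog}(d)$. A brief additional argument extends it to constant correlation strength.
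\end{abstract}

\section{Introduction}

A feature is \emph{spurious} if it predicts the label on most training examples without determining it. A classifier that depends on such a feature can have high average accuracy while failing on the minority of examples where the feature misleads~\cite{geirhos,sagawa,shah}. Proving that standard training produces such a classifier requires following a nonconvex trajectory from random initialization until long after the network output has ceased to be small.

LaBonte and Muthukumar~\cite{lm} did this in a clean model. The input lies in $\{\pm1\}^d$, the label is the XOR of two coordinates, and a third coordinate equals the label with probability $1-\lambda$. Without the correlated coordinate, SGD with learning rate $\eta$ learns the label in $O(\log(d)/\eta)$ iterations~\cite{glasgow}. The main theorem of~\cite{lm} says that, for $\lambda\ll1/\log d$, the network trained for a comparable time predicts with the third coordinate alone. Its proof, the only one we know of, tracks five components of each neuron through two phases. It uses several Gaussian approximation lemmas in the first phase and sharp concentration of the margins in the second.

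We prove the theorem by showing a single fact in each phase: the gradient of every neuron is close to a multiple of the spurious direction.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
Our \textbf{main contributions} are as follows.
\begin{itemize}[nosep]
\item We prove the main theorem of~\cite{lm} with one gradient estimate and one induction per phase. The only outside results used are Hoeffding's inequality, the classical Berry--Esseen theorem, and the spherical cap bound.
\item The same proof removes the lower bound on the initialization scale, the dependence of the batch size on that scale, and a $\log\log d$ loss in the time horizon (Theorem~\ref{thm:main}).
\item Replacing its last step gives the result for every fixed $\lambda\in(0,\frac12)$ (Theorem~\ref{thm:constant}).
\end{itemize}}}
\end{center}

\paragraph{Novelty of techniques.}
We retain from~\cite{lm} the division into two phases and the goal of making the spurious weight dominate each neuron. Pairing inputs that differ in one coordinate comes from~\cite{glasgow}, and the two-coordinate version from~\cite[Lemma C.3]{lm}. Comparing the early dynamics with a linear recursion follows Lyu et al.~\cite{lyu}.

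The simplification has two sources. First, we treat all non-spurious coordinates together. Their largest entry obeys a closed recursion, which makes the Lindeberg exchange, the truncated moment approximation, and the perturbed Berry--Esseen lemma of~\cite{lm} unnecessary. Second, we use the \emph{sign} of the non-spurious gradient. Reflections are used in~\cite[Lemmas C.4 and C.6]{lm} to bound its magnitude, and the resulting growth must then be offset by large margins. After averaging over neurons, this gradient in fact points inward. The inequality we obtain is an instance of the familiar co-coercivity argument from smooth convex optimization~\cite{nesterov}.

\paragraph{Notation.}
Throughout, $L=\log d$. Constants in $O(\cdot)$, $\lesssim$, $\gtrsim$, $\asymp$ and rates in $o(\cdot)$ depend only on the constant $C$ of Assumption~\ref{asm:main}, and $d$ is large in terms of $C$. A quantity is $d^{-\omega(1)}$ if it decays faster than every power of $d$. We write $\norm{\cdot}$ for the Euclidean norm, $\be_i$ for a standard basis vector, and $\bc_{\setminus3}=\bc-c_3\be_3$. For a function $F$ of the input, $\norm{F}_P=(\E F(\bx)^2)^{1/2}$. A superscript $+$ denotes the value after one SGD step.

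\subsection{Related Work}

\paragraph{Spurious feature learning.}
Qiu et al.~\cite{qiu} study Boolean core and spurious features of differing complexity, and Yang et al.~\cite{yang} show that spurious features are picked up early in training. The model considered here is that of~\cite{lm}, which adds a spurious coordinate to the XOR problem analyzed by Glasgow~\cite{glasgow}.

\paragraph{Alignment from small initialization.}
Small ReLU neurons are known to turn toward a few directions before they grow~\cite{maennel,lyu,tsoy}. Several analyses of gradient flow go on to show that the activation pattern freezes, leaving two linear subnetworks~\cite{phuong,min,boursier}. Our proof has the same outline. Those works make separability, teacher, or other distributional assumptions that differ from ours, and we invoke none of their results.

\section{Setting}

The data, network, and algorithm are exactly those of~\cite{lm}.

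\subsection{Data}

Let $\lambda\in(0,\frac12)$ and $\kappa=\frac12-\lambda$. Under the distribution $P_d(\lambda)$, the coordinates $x_i$ with $i\ne3$ are independent uniform signs and the label is $y=-x_1x_2$. Independently, $x_3=y$ with probability $1-\lambda$ and $x_3=-y$ otherwise. The majority and minority groups are $\Xmaj=\{\bx:x_3=y\}$ and $\Xmin=\{\bx:x_3=-y\}$. We write $\Acc_{\mathcal X}(f)$ for the probability that $\sgn f(\bx)=y$ when $\bx$ is uniform on $\mathcal X$.

We use three properties of $P_d(\lambda)$.
\begin{enumerate}[label=(D\arabic*)]
\item\label{d:sym} Negating one coordinate $x_i$ with $i\ge4$, or negating $x_1$ and $x_2$ together, preserves the distribution and the label. Hence so does the reflection $\bx\mapsto\tilde\bx$ that negates every coordinate except $x_3$.
\item\label{d:bessel} The coordinates are orthonormal, by \ref{d:sym} and $\E x_1x_2=0$. Therefore $\E(\bc^\top\bx)^2=\norm{\bc}^2$, and Cauchy--Schwarz gives $\norm{\E[F(\bx)\bx]}\le\norm{F}_P$ for every $F$.
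\item\label{d:cond} The vector $(x_3,\dots,x_d)$ is uniform, and $\E[y\mid x_3,\dots,x_d]=2\kappa x_3$.
\end{enumerate}

\subsection{Model and Training}

The network is $f(\bx)=\frac1p\sum_{j=1}^pa_j\sigma(\bw_j^\top\bx)$ with $\sigma(z)=\max(z,0)$. Any convention $\sigma'(0)\in[0,1]$ is allowed. Initially $\bw_j$ is uniform on the sphere of radius $\theta$ and $a_j=r_j\theta$ for a uniform sign $r_j$, all independently. Each step draws a fresh minibatch $M$ of size $m$. Both layers then take a gradient step on the minibatch average of $2\log(1+e^{-yf(\bx)})$, with learning rate $\eta$ and gradients scaled by $p$.

The negative derivative of the loss with respect to $f$ is
\[
g(\bx)=y-\tanh(f(\bx)/2),\qquad |g|\le2.
\]
Since $\sigma(z)=z\sigma'(z)$, the update is
\begin{equation}\label{eq:sgd}
a_j^+=a_j+\eta\,\bw_j^\top\hG_j,\qquad
\bw_j^+=\bw_j+\eta\,a_j\hG_j,\qquad
\hG_j=\frac1m\sum_{\bx\in M}g(\bx)\sigma'(\bw_j^\top\bx)\,\bx .
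\end{equation}
Let $\bG_j=\E[g(\bx)\sigma'(\bw_j^\top\bx)\bx]$ be the population version of $\hG_j$. We omit $j$ when discussing one neuron.

\subsection{Feature Learning Analysis}

For a neuron with initial sign $r$, define
\[
b=ra,\qquad u=rw_3,\qquad \bv=r\bw_{\setminus3},\qquad s=b+u,\qquad q=b-u .
\]
Thus $u$ is the spurious weight, and $\bv$ holds both the signal and the noise weights. The norm $n$ of the neuron is given by $n^2=a^2+\norm{\bw}^2=\frac12(s^2+q^2)+\norm{\bv}^2$. We also use the averages
\[
Q=\frac1p\sum_jn_j^2,\qquad N=\frac1p\sum_j\norm{\bv_j}^2 .
\]
By \eqref{eq:sgd}, $b^+=b+\eta(u\be_3+\bv)^\top\hG$, $u^+=u+\eta b\,\be_3^\top\hG$, and $\bv^+=\bv+\eta b\,\hG_{\setminus3}$. Consequently, for any $\alpha\in\R$,
\begin{equation}\label{eq:step}
\norm{\hG-\alpha\be_3}\le h
\quad\Longrightarrow\quad
|s^+-(1+\eta\alpha)s|,\ \ |q^+-(1-\eta\alpha)q|,\ \ \norm{\bv^+-\bv}\ \le\ 2\eta hn .
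\end{equation}

\section{Main Result}

\begin{assumption}\label{asm:main}
For a fixed constant $C\ge1$, the learning rate, width, initialization scale, and batch size satisfy
\[
d^{-C}\le\eta\le L^{-2},\qquad L^2\le p\le d^C,\qquad 0<\theta\le L^{-3},\qquad m\ge dL^{16}.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Fix any $C\ge1$. Suppose that Assumption~\ref{asm:main} holds, $\lambda\le C/\log d$, and $d$ is sufficiently large. With probability at least $1-d^{-C}$, the network $f^{(T)}$ after $T$ steps satisfies
\[
\Acc_{\Xmaj}(f^{(T)})\ge1-d^{-C},\qquad \Acc_{\Xmin}(f^{(T)})\le d^{-C}
\]
simultaneously for all integers $T$ with
\[
\frac{\log\log d}{\kappa\eta}\le T\le\frac{C\log d}{\eta}.
\]
\end{theorem}

The proof is completed at the end of Appendix~\ref{sec:phase2}.

\begin{remark}
Theorem~\ref{thm:main} contains~\cite[Theorem 3.2]{lm}. For a large constant $C_0$, and with $\ll$ meaning little-$o$, that theorem assumes
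\[
Ld^{-C_0}\ll\eta\ll L^{-3},\quad L^5\ll p\ll d^{C_0},\quad d^{-C_0/2}\ll\theta\ll L^{-5C_0},\quad m\gg dL^6\theta^{-2},\quad\lambda\ll L^{-1}.
\]
It asserts the same bounds, with exponent $C_0$, at a time $T\asymp L/(\eta\log L)$ if $\theta$ is inverse polylogarithmic and $T\asymp L/\eta$ if $\theta$ is inverse polynomial. For any $C\ge C_0\ge1$ these hypotheses imply ours, since $\theta^{-2}\gg L^{10}$. Both times lie in our range for large enough $C$, whatever constants are implicit in $\asymp$.
\end{remark}

\section{Proof Sketch}

The proof shows that SGD enters the following region and stays there.

\begin{definition}
Put $\delta=|q|+\norm{\bv}$. The network is \emph{aligned} if every neuron has $s>0$ and $\delta\le L^{-2/3}s$.
\end{definition}

In an aligned network, $u$ exceeds $\norm{\bv}$ by a factor much larger than $\sqrt{\log d}$. On nearly every input, the active neurons are then those with $r=x_3$, and the prediction is $x_3$.

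\paragraph{Why the network becomes aligned (Phase I).}
Suppose that the network is small and no coordinate of any $\bv$ is large. Flipping one or two non-spurious input coordinates then rarely changes an activation. This has two consequences: the coordinates of $\bv$ grow slowly, and $\bG\approx\kappa\be_3$. By \eqref{eq:step}, $s$ grows geometrically while $\delta$ remains $O(\theta)$. After $O(\log\log(d)/\eta)$ steps we have $\delta\lesssim L^{-3/4}s$.

\paragraph{Why it stays aligned (Phase II).}
On a typical input, $\bx$ and $\tilde\bx$ have the same label and activate the same neurons. When we average over the pair, the label cancels from the gradient on $\bv$, and what remains pushes $f(\bx)$ and $f(\tilde\bx)$ together. If $h$ is the resulting error in \eqref{eq:step}, then $N$ decreases by about $\eta h^2$ per step. Since $N$ is nonnegative and starts at $O(\theta^2)$, the accumulated error is negligible. Finally, the coefficient $\alpha$ in \eqref{eq:step} is at least $-\lambda$. Over $O(L/\eta)$ steps, this can increase $\delta/s$ by only a constant factor.

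\section{The Constant \texorpdfstring{$\lambda$}{lambda} Case}

The hypothesis $\lambda\le C/L$ enters only in the last step above, and it can be removed.

\begin{theorem}\label{thm:constant}
Theorem~\ref{thm:main} remains true if $\lambda\le C/\log d$ is replaced by $\lambda\le\frac12-\frac1C$.
\end{theorem}

The extra observation is that $\alpha$ is positive until the neurons reach constant size, so they can never shrink far. The proof is in Appendix~\ref{sec:constant} and is not needed for Theorem~\ref{thm:main}.

For constant $\lambda$, the idealized dynamics in~\cite[Section 5.2]{lm} let a signal weight of inverse polynomial size overtake the spurious weight in $O(\log(d)/\eta)$ steps. Our proof shows that SGD does not behave this way under Assumption~\ref{asm:main} as $d\to\infty$. The idealization takes an upper bound on the magnitude of the signal gradient as a growth rate, whereas Lemma~\ref{lem:dissipation} accounts for its sign. The simulations in~\cite{lm} use $d\le1000$ and $m=5000$, which lie outside our assumption.

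\section{Discussion}

The shortcut persists for a simple reason. Once the activations depend only on $x_3$, the network is affine in the remaining coordinates, while the label is an even function of them. Using those coordinates therefore cannot lower a convex loss.

Our argument is asymptotic, and we have not optimized the powers of $\log d$. It also does not reproduce the finer description of the trajectory in the intermediate lemmas of~\cite{lm}, such as the growth law of the margins. The accuracy theorem does not need that description.

\appendix

\section{Technical Preliminaries}

Throughout the appendices, Assumption~\ref{asm:main} holds, $\kappa\gtrsim1$, and all times are at most $CL/\eta$. We use three classical facts.
\begin{itemize}
\item \emph{Hoeffding's inequality}~\cite{hoeffding}. If $X$ is a sum of independent variables $X_i\in[-c_i,c_i]$, then $\P(|X-\E X|\ge\tau)\le2\exp\big(-\tau^2/(2\sum_ic_i^2)\big)$.
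\item \emph{The spherical cap bound}~\cite{ball}. If $\bw$ is uniform on the unit sphere of $\R^d$, then $\P(|w_i|\ge\tau)\le2e^{-d\tau^2/2}$.
\item \emph{The Berry--Esseen theorem}~\cite{feller}. If $\bc\ne0$ and the $\xi_i$ are independent uniform signs, the distribution function of $\sum_ic_i\xi_i$ is uniformly within $O(\sum_i|c_i|^3/\norm{\bc}^3)$ of that of $\mathcal N(0,\norm{\bc}^2)$. In particular, for every interval $I$,
\begin{equation}\label{eq:be}
\P\Big(\sum_ic_i\xi_i\in I\Big)\lesssim\frac{|I|+\norm{\bc}_\infty}{\norm{\bc}}.
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:events}
With probability $1-d^{-\omega(1)}$, the following hold for all $j$ and all $t\le CL/\eta$.
\begin{enumerate}[label=(\roman*),nosep]
\item Both signs occur among $r_1,\dots,r_p$, and $\norm{\bw_j^{(0)}}_\infty\le\theta Ld^{-1/2}$.
\item $\norm{\hG_j^{(t)}-\bG_j^{(t)}}_\infty\le L^{-7}d^{-1/2}$, and hence $\norm{\hG_j^{(t)}-\bG_j^{(t)}}\le L^{-7}$.
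\item $Q^{(t)}\lesssim L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) fails with probability at most $2^{1-p}+2pd\,e^{-L^2/2}$. Given the past, each coordinate of $\hG_j$ averages $m$ independent variables in $[-2,2]$. It deviates from its mean by more than $L/\sqrt m\le L^{-7}d^{-1/2}$ with probability at most $2e^{-L^2/8}$. A union bound over the polynomially many coordinates, neurons, and times gives (ii).

Part (iii) follows from (ii). By \ref{d:bessel}, $\norm{\hG_j}\le3$. Squaring \eqref{eq:sgd} and averaging over neurons gives
\[
Q^+\le(1+9\eta^2)Q+\frac{4\eta}{m}\sum_{\bx\in M}g(\bx)f(\bx)\le(1+9\eta^2)Q+4\eta,
\]
because $gf=2\gamma/(1+e^\gamma)\le1$ with $\gamma=yf$. Hence $Q^{(t)}\le e^{9\eta^2t}(2\theta^2+4\eta t)\lesssim L$.
\end{proof}

We fix a training run on which Lemma~\ref{lem:events} holds. All remaining probabilities are over a fresh input $\bx$.

\section{Phase I Induction}

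\subsection{Gradient Estimate}

Let $z=\max_j\norm{\bv_j}_\infty/\theta$.

\begin{lemma}\label{lem:early}
Suppose that $Q\le1$. Every neuron with $\norm{\bv}\ge\theta/2$ satisfies
\[
\norm{\bG_{\setminus3}}_\infty\lesssim z,\qquad\norm{\bG-\kappa\be_3}\lesssim\sqrt z+Q .
\]
\end{lemma}

\begin{proof}
Since $\norm{\bG}\le2$, we may assume $z\le1/10$. Then $\norm{(w_4,\dots,w_d)}\ge\theta/4$. Let $B$ be the event $|\bw^\top\bx|\le4\theta z$. Applying \eqref{eq:be} conditionally on $x_1,x_2,x_3$ gives $\P(B)\lesssim z$.

Fix $i\ne3$. Obtain $\bar\bx$ from $\bx$ by negating $x_i$ if $i\ge4$, and by negating both $x_1$ and $x_2$ if $i\le2$. This changes each $\bw_j^\top\bx$ by at most $4\theta z$. Hence $\sigma'(\bw^\top\bx)=\sigma'(\bw^\top\bar\bx)$ outside $B$, and everywhere
\[
|g(\bx)-g(\bar\bx)|\le\tfrac12|f(\bx)-f(\bar\bx)|\le2\theta z\sqrt Q\le2z .
\]
By \ref{d:sym},
\[
2|\be_i^\top\bG|=\Big|\E\big[\big(g(\bx)\sigma'(\bw^\top\bx)-g(\bar\bx)\sigma'(\bw^\top\bar\bx)\big)x_i\big]\Big|\le2z+2\P(B)\lesssim z .
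\]

For the second bound, let $\chi(\bx)=\frac12+\frac12\sgn\big(\sum_{i\ge3}w_ix_i\big)$, with $\sgn0=0$. Then $\chi(\bx)=\sigma'(\bw^\top\bx)$ outside $B$. Moreover $\E[y\chi(\bx)\bx]=\kappa\be_3$. Indeed, the first two coordinates vanish by \ref{d:sym}. For $i\ge3$, \ref{d:cond} shows that the $i$-th coordinate is $2\kappa\,\E[x_3x_i\chi]=\kappa\,\E[x_3x_i]$, since $\chi-\frac12$ is odd in $(x_3,\dots,x_d)$. By \ref{d:bessel},
\[
\norm{\bG-\kappa\be_3}\le\norm{g\,\sigma'(\bw^\top\bx)-y\chi}_P\le\P(B)^{1/2}+\norm{f}_P,
\]
and $\norm{f}_P\le\frac1p\sum_j|a_j|\norm{\bw_j}\le Q$.
\end{proof}

\subsection{Phase I Inductive Step}

Let $\TI$ be the least integer with $(1+\eta\kappa)^{\TI}\ge L^{3/4}$. Then $\TI\le\log(L)/(\kappa\eta)$.

\begin{proposition}\label{prop:phase1}
At time $\TI$, every neuron has $s\asymp L^{3/4}\theta$ and $\delta\le3\theta$. In particular, the network is aligned.
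\end{proposition}

\begin{proof}
We show by induction on $t\le\TI$ that every neuron satisfies
\begin{equation}\label{eq:hyp}
\norm{\hG^{(t)}-\kappa\be_3}\le1/L .
\end{equation}
Assume this at all times before $t$, and let $k\le t$. By \eqref{eq:sgd}, $n^+\le(1+\eta\norm{\hG})n$, so
\[
n^{(k)}\le\sqrt2\,\theta(1+\eta\kappa)^ke^{\eta k/L}\lesssim\theta(1+\eta\kappa)^k\lesssim\theta L^{3/4}.
\]
Now unroll \eqref{eq:step} with $\alpha=\kappa$ and $h=1/L$. The accumulated error in each of $s$, $q$, and $\bv$ is at most
\[
\sum_{i<k}(1+\eta\kappa)^{k-1-i}\,\frac{2\eta n^{(i)}}L\lesssim\frac{\eta k}L\,\theta L^{3/4}=o(\theta).
\]
Initially $s$, $q$, and $\norm{\bv}$ all equal $(1+o(1))\theta$, by Lemma~\ref{lem:events}(i). Therefore, for all $k\le t$,
\begin{equation}\label{eq:linear}
s^{(k)}=(1+o(1))(1+\eta\kappa)^k\theta,\qquad|q^{(k)}|\le(1+o(1))\theta,\qquad\norm{\bv^{(k)}}=(1+o(1))\theta .
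\end{equation}
Also $Q^{(k)}\lesssim\theta^2L^{3/2}\le L^{-4}$, so Lemma~\ref{lem:early} applies to every neuron at every time $k\le t$.

By \eqref{eq:linear}, $z^{(k)}\ge\frac12d^{-1/2}$. Lemmas~\ref{lem:early} and~\ref{lem:events}(ii) thus give $\norm{\hG^{(k)}_{\setminus3}}_\infty\lesssim z^{(k)}$. Since $\bv^+=\bv+\eta b\hG_{\setminus3}$ and $|b|\lesssim\theta L^{3/4}$, we obtain $z^{(k+1)}\le(1+O(\eta L^{3/4}))z^{(k)}$. Hence
\[
z^{(t)}\le Ld^{-1/2}\exp\big(O(L^{3/4}\log L)\big)=d^{-1/2+o(1)} .
\]
The second bound of Lemma~\ref{lem:early} now yields
\[
\norm{\hG^{(t)}-\kappa\be_3}\lesssim d^{-1/4+o(1)}+L^{-4}+L^{-7}=o(1/L).
\]
This proves \eqref{eq:hyp}. The proposition is \eqref{eq:linear} at $k=\TI$.
\end{proof}

\section{Phase II Induction}\label{sec:phase2}

\subsection{Gradient Estimate}

In an aligned network every neuron has $b,u\ge s/3>0$ and $n\le s$. Define the set of typical inputs
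\[
\cA=\{\bx:|\bv_j^\top\bx|<u_j\text{ for all }j\}.
\]

\begin{lemma}\label{lem:gates}
Suppose that the network is aligned. Then $\cA^c$ has probability $d^{-\omega(1)}$ under $P_d(\lambda)$ and under the uniform distribution on either group. For $\bx\in\cA$ we have $\sigma'(\bw_j^\top\bx)=\ind\{x_3=r_j\}$,
\begin{equation}\label{eq:affine}
f(\bx)=\frac1p\sum_{j:\,r_j=x_3}b_j\big(u_jx_3+\bv_j^\top\bx\big),
\end{equation}
and $\sgn f(\bx)=x_3$.
\end{lemma}

\begin{proof}
Each neuron has $\norm{\bv}\le3L^{-2/3}u$, so $|v_1x_1+v_2x_2|\le u/2$. Under all three distributions, $x_4,\dots,x_d$ are independent uniform signs. Hoeffding's inequality for $\sum_{i\ge4}v_ix_i$ and a union bound give $\P(\cA^c)\le2p\exp(-L^{4/3}/72)=d^{-\omega(1)}$.

On $\cA$, the number $\bw_j^\top\bx=r_j(u_jx_3+\bv_j^\top\bx)$ is nonzero with sign $r_jx_3$. This gives the activations and \eqref{eq:affine}. Every term in \eqref{eq:affine} has sign $x_3$, and the sum is nonempty by Lemma~\ref{lem:events}(i).
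\end{proof}

The next lemma is the key step of the proof.

\begin{lemma}\label{lem:dissipation}
At any time when the network is aligned, there are $\alpha_{+1},\alpha_{-1}\in[-\lambda,2]$ and $h\ge0$ such that
\[
\norm{\hG_j-\alpha_{r_j}\be_3}\le h\quad\text{for all }j,\qquad\qquad N^+\le N-\eta h^2+O(\eta L^{-6}).
\]
\end{lemma}

\begin{proof}
For $r=\pm1$, define
\begin{equation}\label{eq:alpha}
\bH_r=\E\big[\ind_{\cA}\ind\{x_3=r\}\,g(\bx)\,\bx\big],\qquad\alpha_r=\be_3^\top\bH_r .
\end{equation}
By Lemma~\ref{lem:gates}, \ref{d:bessel}, and Lemma~\ref{lem:events}(ii),
\[
\norm{\hG_j-\bH_{r_j}}\le L^{-7}+2\P(\cA^c)^{1/2}\le\zeta:=2L^{-7}.
\]
Clearly $\alpha_r\le2$. Since $gx_3\ge yx_3-1$ and $yx_3-1\le0$, we also have $\alpha_r\ge\E[\ind\{x_3=r\}(yx_3-1)]=-\lambda$.

The reflection $\bx\mapsto\tilde\bx$ preserves $\cA$, $x_3$, $y$, and the distribution, and it negates $\bx_{\setminus3}$. Averaging over $\bx$ and $\tilde\bx$ therefore cancels the label:
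\begin{equation}\label{eq:reflect}
\bH_r-\alpha_r\be_3=-\E\big[\ind\{x_3=r\}D(\bx)\,\bx_{\setminus3}\big],\qquad
D(\bx):=\frac{\ind_{\cA}}2\Big(\tanh\frac{f(\bx)}2-\tanh\frac{f(\tilde\bx)}2\Big).
\end{equation}
By \ref{d:bessel}, the first claim holds with $h=\norm{D}_P+\zeta$.

The function $\tanh(\cdot/2)$ is increasing and $\frac12$-Lipschitz, so $D(\bx)\,(f(\bx)-f(\tilde\bx))\ge4D(\bx)^2$. Using \eqref{eq:reflect} and then \eqref{eq:affine},
\[
\frac1p\sum_jb_j\bv_j^\top\bH_{r_j}
=-\E\Big[D(\bx)\,\frac1p\sum_{j:\,r_j=x_3}b_j\bv_j^\top\bx\Big]
=-\E\Big[D(\bx)\,\frac{f(\bx)-f(\tilde\bx)}2\Big]\le-2\norm{D}_P^2 .
\]
Squaring $\bv^+=\bv+\eta b\hG_{\setminus3}$, averaging over neurons, and using $2b\norm{\bv}\le n^2$, we get
\[
N^+\le N-4\eta\norm{D}_P^2+\eta\zeta Q+\eta^2h^2Q .
\]
Here $4\norm{D}_P^2\ge2h^2-4\zeta^2$. By Lemma~\ref{lem:events}(iii), $\eta Q\le1$ and $\zeta Q\lesssim L^{-6}$. The second claim follows.
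\end{proof}

\subsection{Phase II Inductive Step}

\begin{proposition}\label{prop:phase2}
If $\lambda\le C/L$, the network is aligned at every time $t$ with $\TI\le t\le CL/\eta$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:phase1} gives the case $t=\TI$. Suppose that the network is aligned at all times $\TI\le k<t$, and let $h_k$ be given by Lemma~\ref{lem:dissipation}. All sums below are over these $k$. Telescoping gives
\[
\sum_k\eta h_k^2\le N^{(\TI)}+O(\eta tL^{-6})\lesssim\theta^2+L^{-5}\lesssim L^{-5}.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:budget}
\sum_k\eta h_k\le\Big(\eta t\sum_k\eta h_k^2\Big)^{1/2}\lesssim L^{-2}.
\end{equation}
Apply \eqref{eq:step} with $\alpha\in[-\lambda,2]$ and $n\le s$. Every neuron satisfies
\[
s^{(k+1)}\ge(1-\eta\lambda-2\eta h_k)\,s^{(k)},\qquad
\delta^{(k+1)}\le(1+\eta\lambda)\,\delta^{(k)}+4\eta h_ks^{(k)} .
\]
The numbers $\eta\lambda+2\eta h_k$ are $o(1)$, and their sum is $O(1)$ because $\eta\lambda t\le C^2$. The first inequality thus gives $0<s^{(k)}\lesssim s^{(t)}$ for $\TI\le k\le t$. The second inequality, Proposition~\ref{prop:phase1}, and \eqref{eq:budget} then give
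\[
\delta^{(t)}\le e^{C^2}\Big(\delta^{(\TI)}+4\sum_k\eta h_ks^{(k)}\Big)\lesssim\big(L^{-3/4}+L^{-2}\big)s^{(t)} .
\]
The implied constant does not depend on $t$, so $\delta^{(t)}\le L^{-2/3}s^{(t)}$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:events} holds with probability $1-d^{-\omega(1)}$. On that event, Proposition~\ref{prop:phase2} shows that the network is aligned at every $T$ in the stated range. By Lemma~\ref{lem:gates}, $\sgn f^{(T)}(\bx)=x_3$ on all but a $d^{-\omega(1)}$ fraction of each group. This prediction is correct on $\Xmaj$ and incorrect on $\Xmin$.
\end{proof}

\section{Constant \texorpdfstring{$\lambda$}{lambda} Analysis}\label{sec:constant}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Everything through \eqref{eq:budget} used only $\kappa\gtrsim1$. It remains to deduce alignment at time $t$ from \eqref{eq:budget} and alignment at the times $\TI\le k<t$.

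Fix a sign $r$ and consider the neurons with $r_j=r$. With $\alpha_r$ as in \eqref{eq:alpha}, define for $\TI\le k\le t$
\[
\Pi_k=\prod_{\TI\le i<k}\big(1+\eta\alpha_r^{(i)}\big),\qquad
Y_k=\Pi_k\Big(\frac1p\sum_{j:\,r_j=r}\big(s_j^{(\TI)}\big)^2\Big)^{1/2}.
\]
By \eqref{eq:step} and \eqref{eq:budget}, each of these neurons has $s^{(k)}=(1+o(1))\Pi_ks^{(\TI)}$. Hence $\frac1p\sum_{r_j=r}(s_j^{(k)})^2=(1+o(1))Y_k^2$. In particular, $Y_k\lesssim\sqrt L$ by Lemma~\ref{lem:events}(iii), and $Y_{\TI}=o(1)$ by Proposition~\ref{prop:phase1}.

At a time $k<t$, \eqref{eq:affine} gives $|f|\le\frac1p\sum_{r_j=r}2b_ju_j\le Y_k^2$ on $\cA\cap\{x_3=r\}$. Since $\E[\ind\{x_3=r\}yx_3]=\kappa$, \eqref{eq:alpha} yields
\[
\alpha_r^{(k)}\ge\kappa-\P(\cA^c)-Y_k^2/2 .
\]
Thus $Y_{k+1}\ge Y_k$ whenever $Y_k\le\sqrt\kappa$. In every case $Y_{k+1}\ge Y_k/2$. It follows that $Y_t\ge\min(Y_k,\sqrt\kappa/2)$ for all $\TI\le k\le t$, and so
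\[
\Pi_t\ge1,\qquad \Pi_k\lesssim\sqrt L\,\Pi_t,\qquad s^{(\TI)}\lesssim s^{(t)},\qquad 0<s^{(k)}\lesssim\sqrt L\,s^{(t)} .
\]
Finally, $0<1-\eta\alpha_r^{(k)}\le\Pi_k/\Pi_{k+1}$. Unrolling \eqref{eq:step} for $q$ and $\bv$ and using \eqref{eq:budget},
\[
\delta^{(t)}\le\delta^{(\TI)}+2\sum_{\TI\le k<t}\eta h_ks^{(k)}\Big(1+\frac{\Pi_{k+1}}{\Pi_t}\Big)
\lesssim\big(L^{-3/4}+L\cdot L^{-2}\big)s^{(t)} .
\]
This holds for both signs, so the network is aligned at time $t$. Lemma~\ref{lem:gates} finishes the proof as before.
\end{proof}

\end{document}
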